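\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\MS}{\widehat{MSPE}}
\newcommand{\KL}{\mathrm{KL}}
\renewcommand{\Re}{\operatorname{Re}}
\begin{document}

\begin{center}
{\Large\bf Scale-free prediction bounds for the lasso in autoregressive moving average models with time-dependent predictors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent Abstract: The prediction bound of Haselimashhadi and Vinciotti for lasso regression with lagged responses and autocorrelated errors grows with the size of the lagged variables, and it treats the lagged errors as observed. We remove both limitations and extend the model to ARMA errors. For $\ell_1$ constrained least squares we prove an oracle inequality with remainder of order $\sigma S\sqrt{\log d/n}$, where $d$ is the number of parameters and $\sigma$ is the noise level. When the lag coefficients are constrained to unit $\ell_1$ balls, the scale $S$ involves the noise, the predictors and the initial values, but not the size of the series or of its errors. The predictors may be arbitrary adapted processes, every lag polynomial may have roots on the unit circle, and the orders may be proportional to $n$. No stationarity, mixing, sparsity or restricted eigenvalue condition is needed. For larger autoregressive radii, the size of the series enters only through the excess of the radius over one. A lower bound shows that the order of the remainder cannot be improved. The main tool is a version of Maurey's sampling lemma for lag polynomials, with error relative to the filtered series.

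\medskip
\noindent Keywords: time series, lasso, oracle inequality, unit roots, Maurey's lemma

\section{Introduction}

This paper studies the prediction error of the lasso in a regression with many predictors, a lagged response and serially dependent errors. Penalised estimation was developed for autoregressive errors in \cite{WLT}, for autoregressions in \cite{NR} and for ARMA errors in \cite{WW}. Haselimashhadi and Vinciotti \cite{HV} combined the first two settings in their REGARMA model
\begin{equation}\label{regarma}
y_t=x_t'\beta+\sum_{j=1}^p\phi_jy_{t-j}+\sum_{j=1}^q\theta_j\epsilon_{t-j}+e_t,\qquad x_t\in\R^r .
\end{equation}
Adapting an argument of Chatterjee \cite{Ch}, they gave as their main high-dimensional result (Theorem 5) the bound
\begin{equation}\label{old}
\frac{2K_{\max}M_{\max}\sigma}{\sqrt n}\Big(\sqrt{2\log 2r}+\sqrt{2\log 2p}+\sqrt{2\log 2q}\Big)
\end{equation}
for the in-sample mean squared prediction error. Here $K_{\max}$ bounds the $\ell_1$ norms of $\beta,\phi,\theta$, and $M_{\max}$ is a uniform bound on the predictors, the responses and the errors $\epsilon_t$. The lagged errors are used as known regressors. Even in that idealisation, \eqref{old} loses its content for persistent series, since $M_{\max}$ has order $\sqrt n$ for a random walk and order $n$ if there is a drift.

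Later work gives bounds under a variety of dependence conditions. These include bounded spectral densities \cite{BM}, mixing \cite{WongLT} and near-epoch dependence \cite{ASW}. For long autoregressions, \cite{Kaz} assumes $\|\phi\|_1\le1-\delta$, or more generally a bounded spectral spread, and the constants depend on this margin. With a moving average part, \cite{Wilms} bounds the in-sample error of a two-stage lasso for stable and invertible models, and \cite{SZP} treats least squares for identifiable models of fixed order. Persistence is addressed in \cite{NG}, for a feasible generalised least squares lasso with autoregressive errors, and in \cite{MS}, for a panel of unit-root regressors. These two papers obtain fast rates for sparse coefficients through restricted eigenvalues. To our knowledge, no earlier bound for the lasso in model \eqref{regarma} keeps the rate $\sqrt{\log d/n}$ up to the unit circle, with non-sparse coefficients and general predictors.

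We prove such a bound, for the larger model
\begin{equation}\label{model}
y_t=x_t'\beta+\sum_{j=1}^p\phi_jy_{t-j}+\epsilon_t,\qquad
\epsilon_t=\sum_{j=1}^q\theta_j\epsilon_{t-j}+e_t-\sum_{j=1}^m\psi_je_{t-j}.
\end{equation}
This is \eqref{regarma} when $m=0$ and the model of \cite{WW} when $p=0$. The estimator uses the observed data only, and the bound remains valid when the model is misspecified.

The proof follows Maurey's method \cite{Pis}, whose localised use for the lasso is developed in \cite{Bel}: a point of the $\ell_1$ ball is replaced by a sparse random point with the same mean. For a pure autoregression driven by white noise, ordinary sampling approximates the true polynomial well, because its variance is controlled by the Poisson integral $\frac1{2\pi}\int(1-|\phi|^2)/|1-\phi|^2\le1$. This control is lost when there are predictors or further polynomials, and it does not apply to a fitted polynomial. Our Lemma~\ref{key} supplies a sampling scheme that works for every polynomial in the unit ball and every input. It is related to the sparsification of abelian Cayley graphs \cite{KPS,BKMT}, which approximates the real part of such a polynomial with a number of terms proportional to the logarithm of the group size. We need the complex value, unbiasedness, and no logarithmic loss. The construction borrows the entropy increments of a random walk \cite{KV}, the median trick \cite{NY}, Chang's covering argument \cite{Chang} and sensitivity sampling \cite{LS}.

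Section \ref{sec:est} defines the estimator. Section \ref{sec:th} states the upper and lower bounds. Section \ref{sec:alg} comments on computation and Section \ref{sec:con} concludes. All proofs are in the Appendix.

\section{$L_1$ constrained parameter estimation}\label{sec:est}

We observe $(y_t,x_t)$ for $t=1,\dots,T$. The first $T_\circ\ge0$ observations serve as initial values and the remaining $n=T-T_\circ$ are fitted. The parameter $\Theta=(\beta,\phi,\theta,\psi)$ ranges over
\[
\mathcal K=\{\Theta:\ \|\beta\|_1\le K_\lambda,\ \|\phi\|_1\le K_\gamma,\ \|\theta\|_1\le K_\tau,\ \|\psi\|_1\le K_\psi\}.
\]
We take $K_\psi=0$ if $m=0$, and $K_\lambda=0$ if $r=0$. Write $\phi(z)=\sum_j\phi_jz^j$, similarly for $\theta$ and $\psi$, and put
\[
A=1-\phi,\qquad B=1-\theta,\qquad D=1-\psi .
\]

\subsection{Matrix representation of the model}

Let $L$ be the $T\times T$ lag matrix, so that $(Lv)_1=0$ and $(Lv)_t=v_{t-1}$ for $t\ge2$. Any power series $h$ defines a lower triangular matrix $h(L)$, which we also denote by $h$. These matrices commute. For $v,w\in\R^T$ let
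\[
\|v\|_T^2=\sum_{t=1}^Tv_t^2,\qquad \langle v,w\rangle=\sum_{t=T_\circ+1}^Tv_tw_t,\qquad\|v\|^2=\langle v,v\rangle .
\]
If $X$ is the $T\times r$ matrix of predictors, the residuals and the one-step fitted values are
\begin{equation}\label{res}
e(\Theta)=D^{-1}B(Ay-X\beta),\qquad Y(\Theta)=y-e(\Theta).
\end{equation}
For $\zeta\ge0$, a \emph{$\zeta$-solution} is any $\hat\Theta\in\mathcal K$ such that
\begin{equation}\label{lasso}
\|e(\hat\Theta)\|^2\le\min_{\Theta\in\mathcal K}\|e(\Theta)\|^2+n\zeta .
\end{equation}
When $m=0$, $T_\circ=p+q$ and $\zeta=0$, this is the constrained estimator of \cite{HV}, with the unobserved errors replaced by $Ay-X\beta$.

\section{Theoretical properties}\label{sec:th}

\subsection{Assumptions}

\begin{enumerate}[label=(\alph*)]
\item There is a filtration $(\mathcal F_t)_{t\ge T_\circ}$ such that $y_j$ is $\mathcal F_t$-measurable for $j\le t$, and $x_j$ is $\mathcal F_t$-measurable for $j\le t+1$.
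\item For $t>T_\circ$ we have $y_t=Y^\circ_t+e_t$, where $Y^\circ_t$ is $\mathcal F_{t-1}$-measurable and, for some $\sigma>0$,
$\E(\exp(\lambda e_t)\mid\mathcal F_{t-1})\le\exp(\lambda^2\sigma^2/2)$ for all real $\lambda$.
\item $n\ge2$, $\max(p,q,m,T_\circ)\le n$ and $K_\psi\le1$.
\end{enumerate}
The predictors may depend on past responses, and the conditional mean $Y^\circ$ need not follow \eqref{model}. As in \cite{HV}, the loss is
\[
\MS(\Theta)=n^{-1}\|Y(\Theta)-Y^\circ\|^2 .
\]
We call the model \emph{exact} if $\MS(\Theta^\circ)=0$ for some $\Theta^\circ\in\mathcal K$. This is the case if \eqref{model} holds with parameters in $\mathcal K$ and zero presample values. It is also the case if \eqref{regarma} holds with parameters in $\mathcal K$ and $T_\circ=p+q$, whatever the initial values.

\subsection{An oracle inequality in any dimension}

Define the observed quantities
\[
M_0^2=\frac1n\sum_{t\le T_\circ}y_t^2,\qquad M_1^2=\max_{j\le r}\frac1n\sum_{t\le T}x_{tj}^2,\qquad M_2^2=\frac1n\sum_{t\le T}y_t^2 .
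\]
Let $d=r+p+q+m+3$, $K=\max(1,K_\gamma,K_\tau)$, $\Gamma=\min\{T,(1-K_\psi)^{-1}\}$ and
\begin{equation}\label{S}
S=\sigma+\Gamma K\big\{K_\lambda M_1+KM_0+(K-1)M_2\big\}.
\end{equation}

\begin{theorem}\label{main}
For each $\eta\in(0,1]$ there is a constant $C_\eta$, depending only on $\eta$, with the following property. Under assumptions (a)--(c), for every $u>0$, with probability at least $1-2e^{-u}$, every $\zeta$-solution satisfies
\[
\MS(\hat\Theta)\le(1+\eta)\min_{\Theta\in\mathcal K}\MS(\Theta)+C_\eta\bigg(\sigma S\sqrt{\frac{\log d}{n}}+\frac{\sigma^2u}{n}+\zeta\bigg).
\]
\end{theorem}

For $m=0$, an exact model and fixed radii, Theorem \ref{main} gives the order of \eqref{old} without observing the errors. The size of the errors no longer appears, and the size $M_2$ of the response appears only with the factor $K-1$. Integrating over $u$ gives the following.

\begin{corollary}\label{cor}
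Assume (a)--(c), let the model be exact, and let $K_\gamma,K_\tau\le1$ and $\zeta=0$. The following bounds hold with an absolute constant $C$.
\begin{enumerate}[label=(\roman*)]
\item In the REGARMA model, where $m=0$,
\[
\E\,\MS(\hat\Theta)\le C\sigma\big(\sigma+K_\lambda\E M_1+\E M_0\big)\sqrt{\log d/n}.
\]
\item If $r=0$ and $T_\circ=0$, then for every $K_\psi\le1$,
\[
\E\,\MS(\hat\Theta)\le C\sigma^2\sqrt{\log d/n}.
\]
\end{enumerate}
\end{corollary}

\begin{remark}\rm
For a random walk with drift started at zero, \eqref{old} has order $\sqrt{n\log d}$, whereas part (i) gives $\sqrt{\log d/n}$. The same rate holds if the errors also have a unit root, or if the roots are seasonal, as in $AB=(1-z)(1-z^{12})$. The non-constant coefficients of $AB$ can have $\ell_1$ norm as large as $3$. Part (ii) allows autoregressive and moving average roots on the unit circle simultaneously, with or without common factors.
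\end{remark}

\subsection{Optimality}

The term $\sigma K_\lambda M_1\sqrt{\log r/n}$ is the familiar minimax rate over an $\ell_1$ ball in high-dimensional regression \cite{RWY}. In Theorem \ref{main}, however, $K_\lambda M_1$ and $M_0$ also multiply the logarithm of the lag order. This is unavoidable, even with a single predictor whose coefficient is known, or with a single initial value.

\begin{theorem}\label{lower}
Let $q=m=0$, $K_\gamma=1$, $n^{3/4}\le p\le n/2$ and $\sigma\le a\le\sigma n^{1/8}$. Let \eqref{model} hold for $t>T_\circ$ with independent $N(0,\sigma^2)$ innovations and $y_t=0$ for $t\le0$. Consider either of the following designs, in both of which $S=\sigma+a$:
\begin{enumerate}[label=(\roman*)]
\item $T_\circ=0$, $r=1$, $\beta=K_\lambda=1$, $x_1=a\sqrt n$ and $x_t=0$ for $t>1$;
\item $T_\circ=1$, $r=0$ and $y_1=a\sqrt n$.
\end{enumerate}
There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$ and every estimator $\hat Y$,
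\[
\sup_{\|\phi\|_1\le1/2}\Pr\nolimits_\phi\Big(n^{-1}\|\hat Y-Y^\circ\|^2\ge c\,\sigma S\sqrt{\log d/n}\Big)\ge\frac12 .
\]
\end{theorem}

In these settings the lasso is therefore minimax optimal, including the logarithm and the dependence on $S$. We make no optimality claim for the factor $\Gamma$ or for the term $(K-1)M_2$.

\section{Algorithm}\label{sec:alg}

For fixed $(\theta,\psi)$, minimising $\|e(\Theta)\|^2$ is a constrained lasso in $(\beta,\phi)$, applied to data filtered by $D^{-1}B$. In particular \eqref{lasso} is a convex program when $q=m=0$. In general it is not convex. Theorem \ref{main} then applies to the output of any optimiser, with $\zeta$ equal to its optimisation error, but we do not give a polynomial-time algorithm for growing $q$ or $m$. The estimator requires no knowledge of $\sigma$ or of the roots. The sparse approximations in the Appendix are used only in the analysis.

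\section{Conclusion}\label{sec:con}

We have shown that the lasso for regression with lagged responses and ARMA errors has prediction rate $\sqrt{\log d/n}$, with a scale that does not depend on the size of the series when the lag coefficients are constrained to unit balls. The result concerns in-sample loss, as does \eqref{old}, and the absolute constants in our proof are far too large for numerical use. Theorem \ref{lower} shows that $M_0$ is needed for arbitrary initial values. Whether it can be removed for a stationary start remains open.

\section{Appendix (Proof of theorems)}

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Put $\kappa=1/T$, and recall that $T\le2n$. For a polynomial $h$, $\|h\|_1$ is the sum of the absolute values of its coefficients, which bounds the operator norm $\|h\|_{op}$ of $h(L)$.

For $w\in\R^T$, let $\mu_w$ be the probability measure on $[0,2\pi)$ with density proportional to $|\sum_tw_te^{it\omega}|^2$, or the uniform measure if $w=0$. Let $h$ be analytic in a neighbourhood of the closed unit disc. The vector $hw$ lists the coefficients of $z,\dots,z^T$ in $h(z)\sum_tw_tz^t$. By Parseval's identity,
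\begin{equation}\label{pars}
\|hw\|_T\le\|h\|_{L^2(\mu_w)}\|w\|_T,
\end{equation}
where $h$ is evaluated at $z=e^{i\omega}$ on the right.

If $A=1-\phi$ with $\|\phi\|_1\le1$, then $\Re(A+\kappa)\ge\kappa$ on the closed disc. By induction, the coefficients of $1/A$ are at most one in absolute value. Hence
\begin{equation}\label{inv}
\|A^{-1}\|_{op}\le T,\qquad\|(A+\kappa)A^{-1}\|_{op}\le2 .
\end{equation}
Together with the Neumann series, this gives $\|D^{-1}\|_{op}\le\Gamma$ on $\mathcal K$.

For a sufficiently large absolute constant $C_0$, let $\mathcal P_s(p)$ be the set of polynomials $1-\sum_{j=1}^{2p}a_jz^j$ such that $a_j\in n^{-3}\Z$, $\sum_j|a_j|\le C_0$, and at most $C_0s$ of the $a_j$ are non-zero. For $p\le n$ and $s\ge1$,
\begin{equation}\label{card}
\log|\mathcal P_s(p)|\le C\min(s,p)\log n .
\end{equation}

The first lemma is the heart of the proof. To see why ordinary sampling does not suffice, take $\phi=(1-1/j)z+z^j/j$ and $v_t=t$. Then $|(Av)_t|\le2$, but one sampled lag of $v$ has variance of order $j$ at every $t\ge j$.

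\begin{lemma}\label{key}
Let $A=1-\phi$ have order $p\le n$, with $\|\phi\|_1\le1$. Let $s$ be an integer in $[n^{1/4},n]$ and let $\mu$ be a probability measure on $[0,2\pi)$. There is a random $\tilde A\in\mathcal P_s(p)$ such that
\[
\E\tilde A=A,\qquad\E\int\Big|\frac{\tilde A-A}{A+\kappa}\Big|^{32}d\mu\le Cs^{-16}.
\]
\end{lemma}

\begin{proof}
We may assume $p\ge1$. Let $G=\Z\times\Z_2$. For $g=(j,l)\in G$ put $\chi_g(\omega)=(-1)^le^{ij\omega}$, which we identify with the monomial $(-1)^lz^j$. Then $\chi_{g+g'}=\chi_g\chi_{g'}$. We can write $\phi=\sum_g\pi_g\chi_g$ for a probability distribution $\pi$ on $\{1,\dots,p\}\times\Z_2$, by splitting any unused mass equally between $z$ and $-z$. On the circle set
\[
F=\Re A\in[0,2],\qquad f=F+\kappa\le|A+\kappa|,\qquad |g|=\big\|(\chi_g-1)/\sqrt f\big\|_{L^{64}(\mu)} .
\]
Then $|g-g'|=\|(\chi_g-\chi_{g'})/\sqrt f\|_{L^{64}(\mu)}$ is a pseudometric on $G$, bounded by $2\sqrt T$. Put $k=\lceil4n^{1/600}\rceil$.

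\medskip
\emph{Step 1: a time scale for each lag.}
Let $\nu_t$ be the law at time $t$ of the random walk on $G$ started at $0$, with step law $\frac12\sum_g\pi_g(\delta_g+\delta_{-g})$. For $g$ in the support of $\pi$, define
\[
h_t(g)=\KL(\delta_g*\nu_t\,\|\,\nu_{t+1})<\infty .
\]
Convolving both arguments with $\nu_1$ shows that $h_t(g)$ is non-increasing in $t$. The measures $\nu_t$ are symmetric, so replacing $g$ by $-g$ does not change this divergence. Therefore $\sum_g\pi_gh_t(g)$ is the mutual information between the last step and the position at time $t+1$. It equals $H(\nu_{t+1})-H(\nu_t)$, where $H$ is Shannon entropy. Summing over $t$ gives
\[
\sum_g\pi_g\sum_{t=0}^{T-1}h_t(g)=H(\nu_T)\le\log(4pT+2)\le C\log k .
\]
Let $t(g)$ be the number of $t\in\{0,\dots,T-1\}$ with $h_t(g)>\log k$. Let $\tau(g)$ be the least element of $\{1,2,4,\dots\}$ that is at least $t(g)$. Then $\tau(g)\le2T$ and
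\begin{equation}\label{W}
W:=\sum_g\pi_g\tau(g)\le1+2\sum_g\pi_gt(g)\le C .
\end{equation}
The non-empty classes $J_\tau=\{g:\pi_g>0,\ \tau(g)=\tau\}$ number at most $C\log n$. If $\tau<T$, monotonicity gives $h_\tau(g)\le\log k$ for all $g\in J_\tau$.

\medskip
\emph{Step 2: each class has a small net.}
We show that $J_\tau$ contains a set of at most $4k^{130}$ centres such that each $g\in J_\tau$ has a centre $\bar g$ with $|g-\bar g|\le C\sqrt\tau$. If $\tau\ge T$, one centre is enough, so let $\tau<T$.

For $Z=(Z_1,\dots,Z_{65})\in G^{65}$, define $M_Z(\omega)$ by taking the median of the real parts, and the median of the imaginary parts, of the numbers $\chi_{Z_i}(\omega)$. Suppose that the $Z_i$ are independent with law $\delta_g*\nu_\tau$. At each $\omega$,
\[
\E|\chi_{Z_i}-\chi_g|^2=2\{1-(1-F)^\tau\}\le2\tau f .
\]
A median deviates by more than $x\sqrt{\tau f}$ only if at least $33$ of its $65$ arguments do. By Chebyshev's inequality this has probability at most $\binom{65}{33}(2/x^2)^{33}$. It follows that $\E|M_Z-\chi_g|^{64}\le C(\tau f)^{32}$. By Fubini's theorem and Markov's inequality, there is an absolute constant $C_1$ such that the set
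\[
E_g=\big\{Z:\ \|(M_Z-\chi_g)/\sqrt f\|_{L^{64}(\mu)}\le C_1\sqrt\tau\big\}
\]
has probability at least $1/2$ under $(\delta_g*\nu_\tau)^{\otimes65}$.

Take a maximal subset of $J_\tau$ whose points are at mutual distances greater than $2C_1\sqrt\tau$, and let $N$ be its size. The corresponding sets $E_g$ are disjoint, so one of them has probability at most $1/N$ under $\nu_{\tau+1}^{\otimes65}$. For any laws $P,P'$ and any event $E$, data processing gives $\KL(P\|P')\ge P(E)\log(1/P'(E))-\log2$. Thus
\[
65\log k\ge\tfrac12\log N-\log2,
\]
that is, $N\le4k^{130}$. By maximality, this subset is the required set of centres.

\medskip
\emph{Step 3: short representations.}
Fix a class and put $\Lambda=\{g-\bar g:g\in J_\tau\}\subset\{-p,\dots,p\}\times\Z_2$. Start with $U_0=\{0\}$. Given $U_i$, choose a maximal set $V\subset\Lambda$ for which the translates $b+U_i$, $b\in V$, are disjoint. If $|V|\ge k$, let $V_{i+1}$ consist of $k$ of its elements, put $U_{i+1}=U_i+V_{i+1}$ and continue. Otherwise stop.

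By construction $k^i=|U_i|\le4ip+2$. This is impossible for $i=600$, so the procedure stops at some $i<600$. At that point maximality gives $\Lambda\subset V+U_i-U_i$. Hence, for each $g\in J_\tau$,
\[
g-\bar g=\sum_{i=1}^{\ell}\varepsilon_ib_i,\qquad\ell\le1200,\quad\varepsilon_i=\pm1,\quad|b_i|\le C\sqrt\tau ,
\]
where the $b_i$ belong to a set of at most $600k$ elements that depends only on the class. Replacing elements of this set by their negatives, we may assume that their first coordinates lie in $[0,p]$.

\medskip
\emph{Step 4: linearisation.}
Define the real polynomials
\[
P_g=\chi_{\bar g}\Big\{1+\sum_{i=1}^\ell\varepsilon_i(\chi_{b_i}-1)\Big\},\qquad R_g=\chi_g-P_g .
\]
Their exponents lie in $[1,2p]$, and $\|P_g\|_1+\|R_g\|_1\le C$. The total number of exponents used by all the $P_g$ is at most
\begin{equation}\label{supp}
Ck^{131}\log n\le Cn^{1/4}\le Cs .
\end{equation}
For complex numbers $\xi_i$ of modulus one, telescoping gives
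\[
\Big|\prod_i\xi_i-1-\sum_i(\xi_i-1)\Big|\le\sum_{i<i'}|\xi_i-1||\xi_{i'}-1| .
\]
Also $\xi^{-1}-1=-(\xi-1)-|\xi-1|^2$ when $|\xi|=1$. Taking $\xi_i=\chi_{b_i}^{\varepsilon_i}$, we obtain $|R_g|\le(\sum_i|\chi_{b_i}-1|)^2$ on the circle. Minkowski's inequality now yields
\begin{equation}\label{rem}
\|R_g/f\|_{L^{32}(\mu)}\le\Big(\sum_i|b_i|\Big)^2\le C\tau(g).
\end{equation}

\medskip
\emph{Step 5: sampling and rounding.}
Draw $g_1,\dots,g_s$ independently with probabilities $\pi_g\tau(g)/W$, and set
\[
\phi^*=\sum_g\pi_gP_g+\frac Ws\sum_{i=1}^s\frac{R_{g_i}}{\tau(g_i)} .
\]
Then $\E\phi^*=\phi$ and $\|\phi^*\|_1\le C$. By \eqref{supp}, $\phi^*$ has at most $Cs$ non-zero coefficients.

For independent copies $\xi_i$ of a centred variable $\xi$, the Marcinkiewicz--Zygmund inequality gives $\E|s^{-1}\sum_{i\le s}\xi_i|^{32}\le Cs^{-16}\E|\xi|^{32}$. Apply this at each $\omega$, integrate, and use \eqref{W} and \eqref{rem}. The result is
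\[
\E\int|(\phi^*-\phi)/f|^{32}\,d\mu\le Cs^{-16}.
\]
Finally, round each non-zero coefficient of $\phi^*$ at random to a neighbouring point of $n^{-3}\Z$, preserving its mean, and call the result $\tilde\phi$. We have $|\tilde\phi-\phi^*|/f\le2n\cdot n^{-3}\cdot T\le4/s$. Since $f\le|A+\kappa|$, the polynomial $\tilde A=1-\tilde\phi$ has the stated properties.
\end{proof}

The second lemma transfers this to the time domain, for a polynomial and for its inverse.

\begin{lemma}\label{time}
Let $s$ be an integer in $[n^{1/4},n]$, let $p,m\le n$ and let $v\in\R^T$.
\begin{enumerate}[label=(\roman*)]
\item There is a set $\mathcal A_s(p)$ of polynomials with constant term one, depending only on $(n,s,p,K)$, with $\log|\mathcal A_s(p)|\le C\min(s,p)\log n$, such that the following holds. For each $A=1-\phi$ of order $p$ with $\|\phi\|_1\le K$, there is a random $\tilde A\in\mathcal A_s(p)$ with $\E\tilde A=A$, $\|\tilde A\|_1\le CK$ and
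\[
\E\|(\tilde A-A)v\|_T^2\le\frac Cs\big(\|Av\|_T+(K-1)\|v\|_T\big)^2 .
\]
\item For each $D=1-\psi$ of order $m$ with $\|\psi\|_1\le1$, there is a random $\tilde D\in\mathcal P_s(m)$ with $\|\tilde D^{-1}D\|_{op}\le2$ such that, with $w=D^{-1}v$,
\[
\E\|\tilde D^{-1}v-w\|_T^2\le\frac Cs\|w\|_T^2,\qquad\|\E\tilde D^{-1}v-w\|_T\le\frac Cs\|w\|_T .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Assume $p\ge1$, and put $A_1=1-\phi/K$, so that $A=A_1-(K-1)\phi/K$. Apply Lemma \ref{key} to $A_1$ with the measure $\mu_w$, where $w=(A_1+\kappa)v$. By \eqref{pars}, Jensen's inequality and \eqref{inv},
\[
\E\|(\tilde A_1-A_1)v\|_T^2\le\frac Cs\|w\|_T^2\le\frac Cs\|A_1v\|_T^2 .
\]
Moreover $\|A_1v\|_T\le\|Av\|_T+(K-1)\|v\|_T$.

The polynomial $\phi/K$ is a convex combination of the $2p$ monomials $\pm z^j$. Let $\bar\phi$ be the average of $s$ independent draws from it. Then $\E\|(\bar\phi-\phi/K)v\|_T^2\le\|v\|_T^2/s$, and there are at most $\min\{(2p)^s,(s+1)^{2p}\}$ such averages. Take $\tilde A=\tilde A_1-(K-1)\bar\phi$ and use \eqref{card}.

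\medskip
(ii) Apply Lemma \ref{key} to $D$, with $\mu$ the average of $\mu_w$ and the uniform measure, and call the result $D^*$. Put
\[
\rho=\frac{D^*-D}{D+\kappa},\qquad Q=(D^*-D)D^{-1}=\rho\,(D+\kappa)D^{-1}.
\]
Then $\E Q=0$. By \eqref{pars}, \eqref{inv} and the bounds on the second and fourth moments of $\rho$,
\begin{equation}\label{Q}
\E\|Qw\|_T^2\le C\|w\|_T^2/s,\qquad\E\|Q^2w\|_T\le C\|w\|_T/s .
\end{equation}

Let $\mathcal B$ be the event that $\sup_\omega|\rho|>1/4$. The polynomials $D^*$ and $D$ have degree at most $2n$ and bounded $\ell_1$ norm, and $|D+\kappa|\ge1/(2n)$. Hence $\rho$ is $Cn^3$-Lipschitz in $\omega$, and on $\mathcal B$ we have $\int|\rho|^{32}d\mu\ge cn^{-3}$. By Markov's inequality,
\[
\Pr(\mathcal B)\le Cn^3s^{-16}\le C/n\le C/s .
\]

Define $\tilde D=1$ on $\mathcal B$ and $\tilde D=D^*$ otherwise, and write $\xi=\tilde D^{-1}v-w$. On $\mathcal B$ we have $\|\tilde D^{-1}D\|_{op}\le2$ and $\|\xi\|_T=\|\psi w\|_T\le\|w\|_T$. Off $\mathcal B$ we have $\|Q\|_{op}\le1/2$. Thus $\tilde D^{-1}D=(I+Q)^{-1}$ has norm at most $2$, and
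\[
\xi=-(I+Q)^{-1}Qw=-Qw+(I+Q)^{-1}Q^2w .
\]
The first expression and \eqref{Q} give the bound on $\E\|\xi\|_T^2$. The second expression and $\E Q=0$ give
\[
\E\xi=\E[Qw\,1_{\mathcal B}]+\E[(I+Q)^{-1}Q^2w\,1_{\mathcal B^c}]+\E[\xi\,1_{\mathcal B}].
\]
Each term has norm at most $C\|w\|_T/s$, by \eqref{Q}, the bound on $\Pr(\mathcal B)$, and the Cauchy--Schwarz inequality for the first term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $\Delta(\Theta)=Y(\Theta)-Y^\circ$, so that $e(\Theta)=e-\Delta(\Theta)$ at times $t>T_\circ$. We shall prove that, with probability at least $1-2e^{-u}$, all $\Theta\in\mathcal K$ satisfy
\begin{equation}\label{dev}
2|\langle e,\Delta(\Theta)\rangle|\le\eta\|\Delta(\Theta)\|^2+\mathcal R,\qquad\mathcal R=C_\eta\big(\sigma S\sqrt{n\log d}+\sigma^2u\big).
\end{equation}
Expanding the squares in \eqref{lasso} then gives, for every $\Theta\in\mathcal K$,
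\[
(1-\eta)\|\Delta(\hat\Theta)\|^2\le(1+\eta)\|\Delta(\Theta)\|^2+2\mathcal R+n\zeta .
\]
The theorem follows on replacing $\eta$ by $\eta/3$.

\medskip
\emph{Step 1: the event.}
For integers $s\in[n^{1/4},n]$ and $s'\in[1,n]$, let $\mathcal G_{s,s'}$ be the following deterministic set of quadruples $\tilde\Theta=(\tilde\beta,\tilde A,\tilde B,\tilde D)$. The vector $\tilde\beta$ is an average of $s'$ signed coordinate vectors of length $K_\lambda$, and it is absent if $r=0$. The polynomials satisfy $\tilde A\in\mathcal A_s(p)$, $\tilde B\in\mathcal A_s(q)$ and $\tilde D\in\mathcal P_s(m)$. Then
\[
\log(2n^2|\mathcal G_{s,s'}|)\le CH_{s,s'},\qquad H_{s,s'}:=s'\log d+\min(s,d)\log n .
\]
Formula \eqref{res} defines $e(\tilde\Theta)$, and hence $\Delta(\tilde\Theta)$, also for these quadruples. All three polynomials have constant term one, so $\Delta_t(\tilde\Theta)$ is $\mathcal F_{t-1}$-measurable. By assumption (b), for every real $\lambda$,
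\[
\E\exp\big\{\lambda\langle e,\Delta(\tilde\Theta)\rangle-\lambda^2\sigma^2\|\Delta(\tilde\Theta)\|^2/2\big\}\le1 .
\]
Take $\lambda=\pm\eta/(4\sigma^2)$ and apply a union bound. With probability at least $1-e^{-u}$, for all $s$, $s'$ and $\tilde\Theta\in\mathcal G_{s,s'}$,
\begin{equation}\label{fin}
2|\langle e,\Delta(\tilde\Theta)\rangle|\le\frac\eta4\|\Delta(\tilde\Theta)\|^2+\frac{C\sigma^2}{\eta}(H_{s,s'}+u).
\end{equation}
Integrating (b) over $\lambda\sim N(0,1/(2\sigma^2))$ gives $\E(\exp(e_t^2/(4\sigma^2))\mid\mathcal F_{t-1})\le\sqrt2$. So with probability at least $1-e^{-u}$,
\begin{equation}\label{noise}
\|e\|^2\le4\sigma^2(n+u).
\end{equation}
From now on we fix data for which \eqref{fin} and \eqref{noise} hold, and we fix $\Theta\in\mathcal K$. Expectations refer to auxiliary randomness only.

\medskip
\emph{Step 2: replacing the four components in turn.}
Put $\epsilon=Ay-X\beta$, $\Delta=\Delta(\Theta)$ and $N^2=\|e(\Theta)\|_T^2+nS^2$. We have
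\[
\|X\beta\|_T\le K_\lambda M_1\sqrt n,\qquad\|\epsilon\|_T\le(2KM_2+K_\lambda M_1)\sqrt n .
\]
All our matrices are lower triangular, so the first $T_\circ$ coordinates of $e(\Theta)$ have Euclidean norm at most $2\Gamma K(2KM_0+K_\lambda M_1)\sqrt n\le4S\sqrt n$. Consequently
\begin{equation}\label{N}
N^2\le2\|e\|^2+2\|\Delta\|^2+17nS^2 .
\end{equation}
We construct a random $\tilde\Theta\in\mathcal G_{s,s'}$ in four stages, each conditional on the previous ones.

First choose $\tilde D$ by Lemma \ref{time}(ii) with $v=B\epsilon$. This changes the residual vector by at most $CN^2/s$ in mean square, with a bias of norm at most $CN/s$. Moreover $\|\tilde D^{-1}\|_{op}\le2\Gamma$ and $\|\tilde D^{-1}B\epsilon\|_T\le2N$.

Next choose $\tilde B$ by Lemma \ref{time}(i) with $v=\tilde D^{-1}\epsilon$. Here $\|Bv\|_T\le2N$ and $(K-1)\|v\|_T\le CS\sqrt n$. The mean square change is therefore at most $CN^2/s$. In particular $\E\|\tilde D^{-1}\tilde B\epsilon\|_T^2\le CN^2$. We also have $\|\tilde D^{-1}\tilde B\|_{op}\le C\Gamma K$.

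Then choose $\tilde A$ by Lemma \ref{time}(i) with $v=\tilde D^{-1}\tilde By$. Since $Ay=\epsilon+X\beta$,
\[
\|Av\|_T+(K-1)\|v\|_T\le\|\tilde D^{-1}\tilde B\epsilon\|_T+C\Gamma K\{K_\lambda M_1+(K-1)M_2\}\sqrt n .
\]
The mean square change is again at most $CN^2/s$.

Finally, let $\tilde\beta$ be an average of $s'$ independent random signed coordinate vectors of length $K_\lambda$, each with mean $\beta$. The mean square change is at most $(C\Gamma K)^2K_\lambda^2M_1^2n/s'\le CnS^2/s'$.

The last three changes have conditional mean zero. Writing $\tilde\Delta=\Delta(\tilde\Theta)$, we conclude that
\begin{equation}\label{bv}
\E\|\tilde\Delta-\Delta\|^2\le C\Big(\frac{N^2}s+\frac{nS^2}{s'}\Big),\qquad\|\E\tilde\Delta-\Delta\|\le\frac{CN}s .
\end{equation}

\medskip
\emph{Step 3: averaging.}
Take expectations in \eqref{fin}, and use
\[
|\langle e,\Delta\rangle|\le\E|\langle e,\tilde\Delta\rangle|+\|e\|\,\|\E\tilde\Delta-\Delta\|,\qquad
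\E\|\tilde\Delta\|^2\le2\|\Delta\|^2+2\E\|\tilde\Delta-\Delta\|^2 .
\]
With \eqref{noise}, \eqref{N}, \eqref{bv} and $S\ge\sigma$, this gives
\begin{equation}\label{pre}
2|\langle e,\Delta\rangle|\le\Big(\frac\eta2+\frac Cs\Big)\|\Delta\|^2+CnS^2\Big(\frac1s+\frac1{s'}\Big)+\frac{C\sigma^2}\eta(H_{s,s'}+u).
\end{equation}
This holds for all admissible $s$ and $s'$, so they may be chosen from the data.

If $S\sqrt{\log d}\ge\sigma\sqrt n$, or if $n$ is below a constant depending only on $\eta$, then \eqref{dev} follows directly from $2|\langle e,\Delta\rangle|\le\eta\|\Delta\|^2+\|e\|^2/\eta$ and \eqref{noise}. Otherwise take
\[
s'=\big\lceil(S/\sigma)\sqrt{n/\log d}\,\big\rceil,\qquad s=\max\{s',\lceil n^{1/4}\rceil\}.
\]
Then $s'\le s\le n$ and $s'\le2(S/\sigma)\sqrt{n/\log d}$. Since $n$ is large, the term $C/s$ in \eqref{pre} is at most $\eta/2$. Considering the cases $d\ge n^{1/4}$ and $d<n^{1/4}$ separately shows that
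\[
\min(s,d)\log n\le4s'\log d+C\sqrt n .
\]
Hence $nS^2/s'$ and $\sigma^2H_{s,s'}$ are both at most $C\sigma S\sqrt{n\log d}$, and \eqref{pre} implies \eqref{dev}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Put $b=a\sqrt n\ge\sigma\sqrt n$. In both designs $y=A^{-1}w$, where $w_t=e_t$ for $t\ge2$, and $w_1$ equals $b+e_1$ in (i) and $b$ in (ii). With probability tending to one, $w_1^2\ge b^2/4$ and $\|w\|_T^2\le6b^2$.

For $1\le i<j\le p$, the inner product $\langle L^iw,L^jw\rangle=\sum_{t=1}^{T-j}w_te_{t+j-i}$ is a martingale transform of the innovations. Apply the exponential inequality from the previous proof with $\lambda=\pm\sqrt{\log n}/(\sigma b)$, and take a union bound. On an event $\mathcal E$, determined by the innovations and of probability tending to one,
\[
\|L^jw\|^2\ge b^2/4,\qquad|\langle L^iw,L^jw\rangle|\le6\sigma b\sqrt{\log n}\qquad(1\le i,j\le p,\ i\ne j).
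\]
Let $s=\lfloor b/(96\sigma\sqrt{\log n})\rfloor\le n^{5/8}$. On $\mathcal E$, every $h\in\R^p$ with at most $2s$ non-zero entries satisfies
\begin{equation}\label{rip}
\Big\|\sum_jh_jL^jw\Big\|^2\ge b^2\|h\|_2^2/8 .
\end{equation}

For $p\ge4s$, there is a family of $s$-element subsets of $\{1,\dots,p\}$ with pairwise symmetric differences of size at least $s/2$ and with log-cardinality at least $cs\log(p/s)$ \cite[Lemma 4.10]{Mas}. Here this is at least $cs\log n$. To each subset attach the vector $\phi$ that equals $\delta=c_1\sigma\sqrt{\log n}/b$ on the subset and zero elsewhere, where $c_1\le1$ is a small absolute constant. Then $\|\phi\|_1\le1/2$, so $\|A\|_{op}\le3/2$ and $\|A^{-1}\|_{op}\le2$.

Distinct lags of $w$ are orthogonal in expectation. Hence the laws of the data satisfy
\[
\KL(P_\phi\|P_0)=\frac{\E_\phi\|\phi(L)y\|^2}{2\sigma^2}\le\frac{2s\delta^2(b^2+n\sigma^2)}{\sigma^2}\le4c_1^2s\log n .
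\]
For $c_1$ small and $n$ large, Fano's inequality shows that every rule for selecting a member of the family errs with probability at least $3/4$ under some $\phi$.

Given $\hat Y$, select the member $\phi'$ for which $X\beta+\phi'(L)y$ is nearest to $\hat Y$. If the true value is $\phi\ne\phi'$ and $\mathcal E$ occurs, then by \eqref{rip}
\[
\|\hat Y-Y^\circ\|^2\ge\tfrac14\|A^{-1}(\phi-\phi')(L)w\|^2\ge\tfrac19\|(\phi-\phi')(L)w\|^2\ge\frac{b^2\delta^2s}{144}\ge c\,\sigma a\sqrt{n\log n}.
\]
In the second inequality we used that the first coordinates of both vectors vanish, so that $\|\cdot\|$ and $\|\cdot\|_T$ agree on them. For large $n$ we have $\Pr(\mathcal E)\ge3/4$ and $d\le n$. Since $S\le2a$, the theorem follows.
\end{proof}

\end{document}
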